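# Support identification by capped $\ell_p$ approximations for the composite $\ell_0$ regularization problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Capped $\ell_p$ approximations act as penalty methods for composite $\ell_0$ regularization. Li and Zhang showed that, for two classes of data fitting functions, they become exact once the approximation parameter $\gamma$ passes a threshold. For least squares and $p>1$ exactness fails, but the optimal support is still identified for all $\gamma$ beyond a threshold $\gamma^*$. We ask whether the support, once found, is kept as $\gamma$ grows, and whether $\gamma^*$ can be computed efficiently. We answer both questions for one-dimensional Potts denoising. For every $p>1$ there are signals of length at most $n$ whose optimal support is found and lost $n^{\Omega(\log n)}$ times. For every rational $p>1$, under the Exponential Time Hypothesis, $\gamma^*$ cannot be approximated within a factor $2^n$ in time $N^{o(\log N)}$, where $N$ is the input length. For $p=2$ we prove matching upper bounds for both statements. The main tool is a realization theorem: small perturbations of a uniform staircase signal reproduce prescribed parametric costs on lattice paths.

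## 1. Introduction

Many signals become sparse after a linear transform $B$. Given a data fitting function $\phi$ and $\lambda>0$, such a signal can be estimated from the composite $\ell_0$ regularization problem
$$\min\{\phi(x)+\lambda\|Bx\|_0: x\in\mathbb R^n\}.\tag{1.1}$$
Li and Zhang [13] studied its capped $\ell_p$ approximation
$$\min\Big\{\phi(x)+\lambda\sum_h\min(\gamma|(Bx)_h|^p,1): x\in\mathbb R^n\Big\},\tag{1.2}$$
which is obtained by eliminating $v$ from the penalty problem
$$\min_{x,v}\ \phi(x)+\lambda\gamma\|Bx-v\|_p^p+\lambda\|v\|_0.\tag{1.3}$$
They proved convergence as $\gamma\to\infty$ for a class of functions $\phi$ that includes least squares. They also proved exactness beyond a finite threshold when $\phi$ is the indicator of an asymptotically linear set or an $\ell_0$ fidelity term. For indicators of compact sets they gave an explicit threshold.

For $\phi(x)=\|x-y\|_2^2$ and $p>1$ there is no such exactness. For large $\gamma$, the regularizer in (1.2) has zero gradient at a solution $x$ of (1.1), so $x$ solves (1.2) only if $x=y$. It is enough, however, to recover the support of $Bx$, since a least squares fit then solves (1.1).

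Let $\mathcal J(\gamma)$ be the family of supports of $v$ over the optimal pairs of (1.3). Let $\mathcal J(\infty)$ be the family of supports of $Bx$ over the optimal solutions of (1.1). We define the *identification set* and the *identification threshold* by
$$\mathcal I:=\{\gamma>0:\mathcal J(\gamma)\subseteq\mathcal J(\infty)\},\qquad \gamma^*:=\inf\{\gamma>0:(\gamma,\infty)\subseteq\mathcal I\}.$$
For the indicator functions of [13], $\mathcal I$ is a half-line. Indeed, at a point of $\mathcal I$ the optimal values of (1.1) and (1.3) agree, and every larger parameter then forces $v=Bx$. So $\gamma^*$ can be located by bisection. Does anything similar hold for least squares?

We study this question for the one-dimensional Potts model,
$$\phi(x)=\|x-y\|_2^2,\qquad (Bx)_h=x_{h+1}-x_h\quad(1\le h<n).\tag{1.4}$$
For $p=2$, problem (1.2) is then the weak string of Blake and Zisserman [5]. Both the Potts problem and the weak string can be solved in $O(n^2)$ arithmetic operations [7, 17]. Any difficulty in finding $\gamma^*$ therefore comes from the dependence on the parameter, and not from the NP-hardness that arises with a general measurement operator [1].

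Several earlier results concern related parameters. The solution set of (1.1) is piecewise constant in $\lambda$, with linearly many pieces and monotone sparsity [13, Section 5]; see also [7, 18]. The weak string can likewise be solved for all $\lambda$ at once when the stiffness $\lambda\gamma$ is held fixed [17]. Exactness results for capped $\ell_1$ appear in [4, 12]. Among convex models, the one-dimensional weighted fused lasso has $O(n^2)$ path segments [3]. The general lasso can have exponentially many [14], and tuning its parameter is NP-hard [16].

The closest results in technique concern shortest paths with affine parametric weights. These have $n^{O(\log n)}$ breakpoints [9], and this order is attained [6, 15], even in planar graphs [8]. They do not settle our question, for two reasons. With affine costs, each path is optimal on an interval and never returns. Moreover, the costs in (1.4) cannot be assigned freely, since all $\Theta(n^2)$ segment cost functions are determined by $n$ samples. We know of no earlier superpolynomial lower bound on the number of components of $\mathcal I$, or on the time needed to compute $\gamma^*$, for (1.4).

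Our results for (1.4) are the following. For rational data, $N$ denotes the bit length of $(y,\lambda)$.

- For every $p>1$, the set $\mathcal I$ can have $n^{\Omega(\log n)}$ connected components, although (1.1) has a unique solution.
- For every rational $p>1$, approximating $\gamma^*$ within a factor $2^n$ is impossible in polynomial time unless $\mathrm{FPT}=\mathrm W[1]$. It is impossible in time $N^{o(\log N)}$ unless the Exponential Time Hypothesis (ETH) fails.
- For $p=2$, the set $\mathcal I$ has $n^{O(\log n)}$ components, and $\gamma^*$ can be computed exactly in time $N^{O(\log N)}$. Both lower bounds are then sharp up to the constant in the exponent.

Section 2 collects basic facts on optimal supports. Section 3 proves the realization theorem. The lower bounds are derived in Section 4 and the upper bounds in Section 5. Section 6 concludes, and the Appendix contains an auxiliary inequality.

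## 2. Optimal supports of problems (1.1) and (1.3)

This section reduces both problems to a comparison of finitely many functions of one variable. From now on (1.4) is assumed and $p>1$ is fixed. Implied constants depend only on $p$. We write $\mathbb N_k:=\{1,\dots,k\}$ and $\mathbb N_k^0:=\{0,\dots,k\}$, and we define $q$ and $\epsilon$ by
$$q:=\frac1{p-1},\qquad \lambda\gamma=\frac2p\,\epsilon^{1-p}.$$
Thus $\epsilon=0$ corresponds to $\gamma=\infty$.

A set $S\subseteq\mathbb N_{n-1}$ divides $\mathbb N_n$ into *segments*, with a cut between $h$ and $h+1$ for each $h\in S$. Put
$$E_S(\epsilon,y):=\lambda|S|+\min_x\Big\{\|x-y\|_2^2+\frac2p\epsilon^{1-p}\sum_{h\notin S}|(Bx)_h|^p\Big\}.$$
For $\epsilon=0$, the last term is read as the constraint $(Bx)_h=0$ for $h\notin S$. The unique minimizer is denoted by $x^S(\epsilon,y)$.

**Lemma 2.1.** *Let $\|y\|_\infty\le M$, $\epsilon\ge0$, $x:=x^S(\epsilon,y)$ and $u_h:=\sum_{i\le h}(x_i-y_i)$. Then:*

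1. *$\mathcal J(\gamma)$ is the set of minimizers of $S\mapsto E_S(\epsilon,y)$.*
2. *$u_h=0$ for $h\in S\cup\{n\}$, and $(Bx)_h=\epsilon\,\mathrm{sgn}(u_h)|u_h|^q$ for all other $h$.*
3. *$\|x-x^S(0,y)\|_\infty\le n(2nM)^q\epsilon$ and $0\le E_S(0,y)-E_S(\epsilon,y)\le4n^2M(2nM)^q\epsilon$.*
4. *$0\le E_S(\epsilon,y+g)-E_S(\epsilon,y)-2\langle y-x,g\rangle\le\|g\|_2^2$ for all $g\in\mathbb R^n$.*

*Proof.* Every pair in (1.3) with $\operatorname{supp}v=S$ has value at least $E_S$. The pair formed by $x^S$ and the vector $v$ that equals $Bx^S$ on $S$ and zero elsewhere has value $E_S-\lambda(|S|-\|v\|_0)$. These two facts give Item 1. For $\epsilon=0$ the same argument applies with the constraint $v=Bx$. Item 2 is obtained by summing the optimality conditions over $i\le h$.

Clipping to $[-M,M]$ increases no term of the objective. Hence $\|x\|_\infty\le M$ and $|u_h|\le2nM$. By Item 2, on each segment $x$ has the same mean as $y$ and varies by at most $n(2nM)^q\epsilon$. This is the first bound in Item 3. The second follows from
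$$0\le E_S(0,y)-E_S(\epsilon,y)\le\|x^S(0,y)-y\|_2^2-\|x-y\|_2^2.$$

Using $x$ as a competitor for the data $y+g$ gives the upper bound in Item 4. Since $E_S(\epsilon,\cdot)$ is convex, that bound shows that its gradient at $y$ is $2(y-x)$. The lower bound follows. ∎

There are finitely many sets $S$, so Items 1 and 3 imply $\gamma^*<\infty$.

## 3. Perturbations of a staircase signal

In this section we construct signals for which the competition among supports follows prescribed costs. We start from a signal with many supports that are tied for every $\epsilon$, and then break the ties.

### 3.1. Optimal supports of the staircase

Let $K\ge W\ge2$ be integers. A *path* is a sequence $\sigma=(\sigma_0,\dots,\sigma_K)$ with $\sigma_0=0$, $\sigma_K=W$ and steps $\zeta_a:=\sigma_a-\sigma_{a-1}\in\{0,1\}$. A function on paths is *additive* if it has the form $\sum_aF_a(\sigma_a)$. It is specified by its *weights* $F_a(s)$. We write $\equiv$ for equality up to a term that does not depend on $\sigma$.

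Let $D\ge4$ be an even integer and $\ell>K$ an integer, both to be fixed in Lemma 3.2. Define
$$n:=D(K\ell+W),\qquad y^0_h:=\lceil h/D\rceil,\qquad\lambda:=\frac D{12}\ell(\ell+1)(2\ell+1).$$
Note that $\lambda$ is an integer. The $D$ samples on which $y^0=c$ form *block* $c$. To a path we associate the support
$$S_\sigma:=\{D(a\ell+\sigma_a):a\in\mathbb N_{K-1}\},$$
whose $a$-th segment consists of $\ell+\zeta_a$ blocks.

**Lemma 3.1.** *For each $\epsilon\ge0$, the value $E_{S_\sigma}(\epsilon,y^0)$ is independent of $\sigma$. Every $S$ that is not of the form $S_\sigma$ satisfies $E_S(0,y^0)\ge E_{S_\sigma}(0,y^0)+1/n!$.*

*Proof.* Each $S_\sigma$ has $W$ segments of $\ell+1$ blocks and $K-W$ segments of $\ell$ blocks. The cost of a segment is unchanged when a constant is added to its data. This proves the first assertion.

Next we show that an optimal solution $x$ of (1.1) has no jump inside a block. Suppose that $y^0_h=y^0_{h+1}=c$ and $x_h\ne x_{h+1}$. Assume $|x_h-c|\le|x_{h+1}-c|$, the other case being symmetric. Replacing $x_{h+1}$ by $x_h$ increases neither term of (1.1), so by optimality it changes neither. Since the data term is unchanged, $x_h\ne c$. Since the number of jumps is unchanged, the segment ending at $h$ has gained exactly one sample. By optimality, $x_h$ is the data mean on both the old and the new segment. This forces $x_h=c$, a contradiction.

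A segment of $b$ whole blocks has squared residual $D(b^3-b)/12$, and
$$\frac D{12}(b^3-b)+\lambda=\frac D{12}\Big[(b-\ell)(b-\ell-1)(b+2\ell+1)+3\ell(\ell+1)b\Big].$$
The last term has the same sum over the segments of every partition into whole blocks. The first term is nonnegative for positive integers $b$ and vanishes exactly for $b\in\{\ell,\ell+1\}$. Since $\ell>K\ge W$, a partition of $K\ell+W$ blocks into such segments has exactly $K$ parts. The optimal supports are therefore the sets $S_\sigma$. Finally, all values $E_S(0,y^0)$ are integer multiples of $1/n!$. ∎

### 3.2. Linear functionals of the minimizers

By Item 4 of Lemma 2.1, a small perturbation of $y^0$ acts on the tied supports through a linear functional of $x_\sigma(\epsilon):=x^{S_\sigma}(\epsilon,y^0)$. We now show that these functionals are rich enough for our purpose. We write $O^*(X)$ for a quantity bounded by $n^{O(1)}X$. Expansions in $\epsilon$ are asserted for $0\le\epsilon\le n^{-C}$, with a sufficiently large constant $C$.

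Put $U_\sigma(h):=\sum_{i\le h}(x_\sigma(0)-y^0)_i$. Suppose that a segment consists of blocks $i+1,\dots,j$, and let $c$ be one of them. Then $U_\sigma$ is affine on $[D(c-1),Dc]$ with slope
$$m_c=\frac{i+j+1}2-c.$$
Thus $U_\sigma$ is concave on the segment, vanishes at its ends, and is at least $(\ell-1)/2\ge1$ at its interior points. Items 2 and 3 of Lemma 2.1 give
$$x_\sigma(\epsilon)=x_\sigma(0)+O^*(\epsilon),\qquad (Bx_\sigma(\epsilon))_h=\epsilon\,U_\sigma(h)^q+O^*(\epsilon^2)\quad(h\notin S_\sigma).\tag{3.1}$$
Near the cut $h_a:=D(a\ell+\sigma_a)$, the slopes are $-\ell/2+O(K)$ on the left and $\ell/2+O(K)$ on the right. Hence, when $\ell/K$ is large,
$$U_\sigma(h)=\frac\ell2\,|h-h_a|\,\big(1+O(K/\ell)\big)\qquad\text{for }|h-Da\ell|=O(K).\tag{3.2}$$
For such $h$, the value $U_\sigma(h)$ is determined by $(\sigma_{a-1},\sigma_a)$ if $h\le h_a$, and by $(\sigma_a,\sigma_{a+1})$ if $h\ge h_a$.

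**Lemma 3.2.** *There are integers $D$ and $C_0$, depending only on $p$, such that the following holds for $\ell:=C_0K^{\lceil q\rceil+3}$. For every additive function $A$ with weights bounded by $M$, there are $f\in\mathbb R^n$ and $\xi\in\mathbb R^{n-1}$ such that $\xi_h=0$ whenever $D\mid h$, and*
$$\langle f,x_\sigma(0)\rangle\equiv A(\sigma),\qquad\sum_h\xi_hU_\sigma(h)^q\equiv A(\sigma),\qquad\|f\|_1+\|\xi\|_1=O^*(M).$$
*For rational $p$ and rational weights, $f$ and $\xi$ can be approximated in time polynomial in $K$, the bit length of the weights, and the number of requested bits.*

*Proof.* For each of the two types of functional, and for all $a\in\mathbb N_{K-1}$ and $s\in\mathbb N_W^0$, we construct a functional of that type, with bounded coefficients, whose value is
$$\chi_{a,s}(\sigma)=\rho(s-\sigma_a)+e(\sigma_{a-1},\sigma_a)+e'(\sigma_a,\sigma_{a+1}).\tag{3.3}$$
Here $\rho(0)=1$ and $\sum_{d\ne0}|\rho(d)|\le1/4$. The functions $e,e'$ depend on $(a,s)$ and are $O(K^{q+1}/\ell)$.

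*The first type.* Take
$$\chi_{a,s}(\sigma):=\frac1\ell\,(Bx_\sigma(0))_{D(a\ell+s)}=\mathbf 1[\sigma_a=s]\Big(1+\frac{\zeta_a+\zeta_{a+1}}{2\ell}\Big).$$
This has the form (3.3), with $\rho$ the indicator of $0$.

*The second type, when $q$ is not an even integer.* Let $J:=\lceil q\rceil+2$ and
$$\Delta(h):=\sum_{i=0}^J(-1)^i\binom Ji|h+2i|^q.$$
The mean value theorem for finite differences gives $\Delta(h)=O(h^{-2})$ as $|h|\to\infty$. If $\Delta$ vanished at all odd integers, then $|h|^q$ would agree with a polynomial on them, and $q$ would be an even integer. We can therefore fix an odd $\bar h$ with $\Delta(\bar h)\ne0$. Choose an even $D\ge4$ so large that $\rho(d):=\Delta(\bar h+Dd)/\Delta(\bar h)$ satisfies $\sum_{d\ne0}|\rho(d)|\le1/4$. Set
$$\chi_{a,s}(\sigma):=\frac{(2/\ell)^q}{\Delta(\bar h)}\sum_{i=0}^J(-1)^i\binom Ji\,U_\sigma\big(D(a\ell+s)+\bar h+2i\big)^q.$$
Only odd positions occur, so none is divisible by $D$. Formula (3.2) and the sentence following it give (3.3).

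*The second type, when $q$ is an even integer.* Take $D:=q+2$. On each block, $U_\sigma^q$ is a polynomial of degree at most $q$, so it is determined linearly by its values at the $q+1$ interior points. Its left and right derivatives of order $q-1$ at $Dc$ are $q!\,U_\sigma(Dc)m_c^{q-1}$ and $q!\,U_\sigma(Dc)m_{c+1}^{q-1}$. Therefore
$$\psi_c:=U_\sigma(Dc)\,\big(m_c^{q-1}-m_{c+1}^{q-1}\big)$$
is a functional of the second type.

Let $c=a\ell+s$ with $-1\le s\le W+1$. If $s=\sigma_a$, then $\psi_c=0$. Otherwise $m_{c+1}=m_c-1$ and $|m_c|=\ell/2+O(K)$. Since $q-2$ is even, (3.2) yields in both cases
$$\frac{\psi_{a\ell+s}}{D(q-1)(\ell/2)^{q-1}}=|s-\sigma_a|+O(K^2/\ell).$$
Half the centered second difference of this expression in $s$ has the form (3.3), with $\rho$ the indicator of $0$.

*Inversion.* Extend $e$ by zero to the pairs $(s,s)$ and $(s,s+1)$ that occur in no path. Solving successively along $(0,0),(0,1),(1,1),(1,2),\dots$, we can write
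$$e(\sigma_{a-1},\sigma_a)=F(\sigma_{a-1})+F'(\sigma_a),\qquad |F|,|F'|\le(2W+1)\max|e|.$$
The same applies to $e'$. Consequently
$$\chi_{a,s}(\sigma)\equiv\sum_{a'=1}^{K-1}\sum_{s'=0}^WG_{(a,s),(a',s')}\mathbf 1[\sigma_{a'}=s'],$$
where the square matrix $G$ satisfies $\|G-I\|_\infty\le1/4+O(K^{q+3}/\ell)$. For large $C_0$ this is at most $1/2$, so $\|G^{-1}\|_\infty\le2$.

Applying $G^{-1}$ expresses every indicator $\mathbf 1[\sigma_a=s]$, and hence $A$, through the $\chi_{a,s}$ up to a constant. The norm bound follows. The entries of $G$ are explicit combinations of powers of rational numbers, and $G$ is well conditioned. This gives the computational assertion. ∎

Lemma 3.2 controls the terms of order zero and one in $\epsilon$. For a support to return, we also need one nonlinear term. Put $r:=3$ if $p=3$, and $r:=2$ otherwise.

**Lemma 3.3.** *There is an explicit $\beta\ne0$ with $|\beta|^{-1}=O^*(1)$ such that*
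$$(Bx_\sigma(\epsilon))_2-2^q(Bx_\sigma(\epsilon))_1\equiv\beta\,\sigma_1\epsilon^r+O^*(\epsilon^{r+1}).$$

*Proof.* Let $m:=x_\sigma(\epsilon)_1-1$. By (3.1), $m=(\ell+\sigma_1-1)/2+O^*(\epsilon)$. Item 2 of Lemma 2.1 gives $u_1=m$ and $u_2=2m+\epsilon m^q$. The left side therefore equals
$$\epsilon(2m+\epsilon m^q)^q-\epsilon(2m)^q=q2^{q-1}m^{2q-1}\epsilon^2+\binom q2 2^{q-2}m^{3q-2}\epsilon^3+O^*(\epsilon^4).$$
If $q\ne1/2$, take $\beta:=q2^{q-1}\big[(\ell/2)^{2q-1}-((\ell-1)/2)^{2q-1}\big]$. If $q=1/2$, that is $p=3$, the first term is independent of $\sigma$. In that case take $\beta:=\binom q22^{q-2}\big[(\ell/2)^{-1/2}-((\ell-1)/2)^{-1/2}\big]$. The bound on $|\beta|^{-1}$ follows from the mean value theorem. ∎

### 3.3. Realization of prescribed costs

The three lemmas combine to give the main result of this section. With $D$ and $\ell$ as in Lemma 3.2, the length $n=K^{O(1)}$ depends only on $p$, $K$ and $W$.

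**Theorem 3.4.** *Let $A_0,A_1$ be additive, let $\kappa\in\mathbb R$, and let*
$$P_\sigma(t)\equiv A_0(\sigma)+A_1(\sigma)\,t+\kappa\,\sigma_1t^r.$$
*For all $\Gamma\ge1$ and $\delta\in(0,1)$, there are $y\in\mathbb Q^n$, rational numbers $\tau,\eta>0$ and a function $c(t)$ such that the following hold for $0\le t\le\Gamma$:*

1. *Every minimizer of $S\mapsto E_S(\tau t,y)$ has the form $S_\sigma$.*
2. *$|E_{S_\sigma}(\tau t,y)-c(t)-\eta P_\sigma(t)|\le\eta\delta$ for every path $\sigma$.*

*The signal $y$ can be taken arbitrarily close to $y^0$. For rational $p$ and rational input, suitable $y$, $\tau$ and $\eta$ can be computed in polynomial time.*

*Proof.* Let $M\ge1$ bound $|\kappa|$ and all weights. Take $f$ for $A_0$ and $\xi$ for $A_1$ from Lemma 3.2. With $\mathbf e_1,\mathbf e_2$ the first two unit vectors, put
$$g:=f+\tau^{-1}B^\top\xi+\kappa\beta^{-1}\tau^{-r}B^\top(\mathbf e_2-2^q\mathbf e_1).$$
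The support of $\xi$ meets no $S_\sigma$. Hence (3.1) and Lemma 3.3 give
$$\langle g,x_\sigma(\tau t)\rangle\equiv P_\sigma(t)+O^*(M\Gamma^4\tau).$$
Choose $\tau$ so small that the expansions apply, this error is at most $\delta/3$, and
$$|E_S(\tau t,y^0)-E_S(0,y^0)|<\frac1{4\,n!}$$
for all $S$ and all $t\le\Gamma$. The last condition can be met by Item 3 of Lemma 2.1.

Next choose a rational vector $\tilde g$ with $\|\tilde g-g\|_1\le\delta/(3n)$. Since $\|x_\sigma(\tau t)\|_\infty\le n$, this changes the inner product by at most $\delta/3$. Set $y:=y^0-\eta\tilde g/2$. By Item 4 of Lemma 2.1, for every $S$,
$$\big|E_S(\epsilon,y)-E_S(\epsilon,y^0)-\eta\langle x^S(\epsilon,y^0)-y^0,\tilde g\rangle\big|\le\eta^2\|\tilde g\|_2^2.$$
Take any rational $\eta>0$ with
$$\eta\|\tilde g\|_2^2\le\frac\delta3,\qquad 2n\eta\|\tilde g\|_1+\eta^2\|\tilde g\|_2^2<\frac1{4\,n!}.$$
The first assertion of Lemma 3.1 now gives Item 2. Also $|E_S(\tau t,y)-E_S(0,y^0)|<1/(2\,n!)$ for every $S$, so the second assertion gives Item 1.

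All conditions on $\tau$ and $\eta$ are met by negative powers of two with polynomially bounded exponents. The vector $g$ is needed only to polynomially many bits. This proves the last claim. ∎

## 4. Loss and recovery of the optimal support

In this section we apply Theorem 3.4 to costs for which one fixed path is optimal except near a prescribed finite set of parameters.

That set is described by a *constraint system*, which consists of integers $k,w\ge2$ and relations $R_{ij}\subseteq(\mathbb N_{w-1}^0)^2$ for $1\le i<j\le k$. A *solution* is a vector $c\in(\mathbb N^0_{w-1})^k$ with $(c_i,c_j)\in R_{ij}$ for all $i<j$. Put
$$\theta:=16^{-k-1}w^{-2},\qquad\mathcal T:=\Big\{\sum_{i=1}^kc_i\theta^i: c\text{ is a solution}\Big\}\subset[0,1).$$
Distinct vectors $c$ give distinct numbers.

The following auxiliary construction is in the line of Carstensen [6], Mulmuley and Shah [15], and Gajjar and Radhakrishnan [8]. From them we take the idea of reading the digits of a parameter at separated scales, with repeated copies of the coarser digits. We need the extremal points to lie exactly on a parabola, so we give a full proof.

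**Lemma 4.1.** *From a constraint system one can compute, in time $(2^kw)^{O(1)}$, integers $K\ge W\ge2$ of magnitude $(2^kw)^{O(1)}$ and additive functions $T,Q$ with rational weights such that:*

1. *$Q(\sigma)\ge T(\sigma)^2$ for every path, and equality implies $T(\sigma)\in\mathcal T$.*
2. *Each element of $\mathcal T$ equals $T(\sigma)$ for a path with $\sigma_1=0$ and $Q(\sigma)=T(\sigma)^2$.*

*Proof.* We use $L=2^k-1$, the sets $\mathcal L_i$ and the numbers $\omega_l,C_l,d_l$ from Lemma 7.1 in the Appendix. Let $H:=2^kw$ and $W:=\binom k2w^2H$. A path passes through stages $e=0,\dots,\binom k2-1$, one for each pair $i<j$. Each stage consists of $W$ initial steps followed by $L$ runs of $w-1$ steps. After the last stage there are $W$ further steps. This determines $K$.

Consider stage $e$, belonging to the pair $(i,j)$. Let $\pi_0$ be the height of the path after the initial steps, and let $\pi_l$ be its height after run $l$. Put $z_l:=\pi_l-\pi_{l-1}$ and $s_l:=\pi_l-\pi_0$. Call the path *admissible* if, in every stage,
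$$\pi_0=H(ew^2+uw+u')\quad\text{for some }(u,u')\in R_{ij}.$$
In that case $u$, $u'$ and $s_l$ are functions of $\pi_l$ alone, because $0\le s_l<H$.

If $\zeta_{l,1},\dots,\zeta_{l,w-1}$ are the steps of run $l$, put $\hat z_l:=\sum_b(2b-1)\zeta_{l,b}$. This function is additive. It satisfies $\hat z_l\ge z_l^2$, with equality when the upward steps come first. With $l_1:=2^{i-1}\in\mathcal L_i$ and $l_2:=2^{j-1}\in\mathcal L_j$, define $T_e:=\sum_l\omega_lz_l$ and
$$Q_e:=\sum_lC_l(s_l^2-s_{l-1}^2)+\sum_ld_l\hat z_l+(\hat z_{l_1}-2uz_{l_1}+u^2)+(\hat z_{l_2}-2u'z_{l_2}+u'^2).$$
Since $uz_l=us_l-us_{l-1}$, and likewise for $u'$, both expressions agree on admissible paths with explicit additive functions. Let $T$ and $Q$ be the averages of these functions over the stages. Add a large constant to the weight in $Q$ of every disallowed value of $\pi_0$, so that $Q>T^2$ on inadmissible paths. A sufficient constant is obtained from the sum of the absolute values of the weights.

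On admissible paths, Lemma 7.1 gives
$$Q_e\ge T_e^2+(z_{l_1}-u)^2+(z_{l_2}-u')^2.$$
Hence $Q\ge T^2$ by convexity. If equality holds, then in each stage $z$ has a constant value $c_i$ on each $\mathcal L_i$, so $T_e=\sum_ic_i\theta^i$. Equality also forces all $T_e$ to coincide, so all stages have the same vector $c$. Finally, it forces $(c_i,c_j)=(u,u')\in R_{ij}$ in the stage of $(i,j)$. This proves Item 1.

Conversely, let $c$ be a solution. In each stage choose $(u,u')=(c_i,c_j)$, let $z$ take the value $c_{i'}$ on each $\mathcal L_{i'}$, and put the upward steps first in every run. The required heights are nondecreasing and smaller than $W$. They can therefore be joined by a path that begins with a flat step. This proves Item 2. ∎

**Proposition 4.2.** *For every constraint system and every integer $\Gamma\ge3$, there are rational $y,\lambda,\tau$ with the following properties, where $\gamma(t):=\frac2{p\lambda}(\tau t)^{1-p}$:*

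1. *The length $n=(2^kw)^{O(1)}$ is independent of $\Gamma$, and problem (1.1) has a unique solution.*
2. *If $\mathcal T=\emptyset$, then $\gamma^*\le\gamma(\Gamma)$.*
3. *If $\mathcal T\ne\emptyset$, then $\gamma^*\ge\gamma(2)$ and $\mathcal I$ has at least $|\mathcal T|+1$ components.*

*For rational $p$, the construction takes time polynomial in $2^kw$ and $\log\Gamma$.*

*Proof.* Take $T$ and $Q$ from Lemma 4.1. Let $d$ be a common denominator of their weights, and let $M\ge1$ be an integer bound for $|T|$. Put
$$\delta:=\frac1{32d^2},\qquad\vartheta:=\frac\delta{(4M)^3},\qquad\alpha:=\frac{t-1}\vartheta,$$
$$V(t):=\frac{t^r-rt+r-1}{\binom r2\vartheta^2}=\alpha^2+\frac{r-2}3\vartheta\alpha^3.$$
Let $\sigma^\circ$ be the path that takes all its upward steps first. It is the only path with $\sigma_W=W$. Define
$$P_\sigma(t):=(1-\sigma_1)V(t)-2\alpha T(\sigma)+Q(\sigma)+\Lambda\sigma_1+\mathbf 1[\sigma_W=W]\,A(t).$$
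Here $\Lambda$ is chosen so that $-2\alpha T(\sigma)+Q(\sigma)+\Lambda\ge1$ for all $\sigma$ and all $t\in[0,\Gamma]$. The affine function $A$ is chosen so that $P_{\sigma^\circ}(t)=4\delta$ for all $t$. Every other path with $\sigma_1=1$ then has cost at least $1$ on $[0,\Gamma]$.

These costs have the form required in Theorem 3.4. We apply that theorem with this $\delta$ and $\Gamma$.

For a path with $\sigma_1=0$,
$$P_\sigma(t)=(\alpha-T(\sigma))^2+\big(Q(\sigma)-T(\sigma)^2\big)+\frac{r-2}3\vartheta\alpha^3.$$
The middle term is either zero or at least $1/d^2$. If $|\alpha|\le4M$, the last term has absolute value at most $\delta$. If $|\alpha|>4M$, then $\vartheta\alpha\ge-1$ gives $P_\sigma(t)\ge(\frac9{16}-\frac13)\alpha^2>1$. We obtain two conclusions for $t\in[0,\Gamma]$.

(a) Suppose that $\operatorname{dist}(\alpha,\mathcal T)\ge1/(2d)$, which includes the case $\mathcal T=\emptyset$. Then every $\sigma\ne\sigma^\circ$ has $P_\sigma(t)\ge7\delta$. By Theorem 3.4, $S_{\sigma^\circ}$ is the only optimal support at $\epsilon=\tau t$.

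(b) Suppose that $\alpha\in\mathcal T$. Then some path has $P_\sigma(t)\le\delta$. By Theorem 3.4, $S_{\sigma^\circ}$ is not optimal at $\epsilon=\tau t$.

Conclusion (a) at $t=0$ gives $\mathcal J(\infty)=\{S_{\sigma^\circ}\}$ and proves Item 1. If $\mathcal T=\emptyset$, then (a) applies on all of $[0,\Gamma]$, which proves Item 2.

By (b), each element of $\mathcal T$ gives a point $t\in[1,2)$ with $\gamma(t)\notin\mathcal I$. Since $\mathcal T\subset\frac1d\mathbb Z$, conclusion (a) applies midway between consecutive elements of $\mathcal T$. It also applies at $t=1-\vartheta$ and at $t=\Gamma$. This proves Item 3. ∎

We can now state the lower bounds.

**Theorem 4.3.** *Let $p>1$ and consider the model (1.4).*

1. *There is $c_p>0$ such that, for all large $n$, some rational signal of length at most $n$ and some $\lambda>0$ have the following property: problem (1.1) has a unique solution, and $\mathcal I$ has at least $n^{c_p\log n}$ components.*
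2. *Let $p$ be rational. Suppose that an algorithm receives $y\in\mathbb Q^n$ and a rational $\lambda>0$, and returns a rational $\hat\gamma$ with $2^{-n}\gamma^*\le\hat\gamma\le2^n\gamma^*$. If it runs in polynomial time, then $\mathrm{FPT}=\mathrm W[1]$. If it runs in time $N^{o(\log N)}$, then ETH fails.*

*Proof.* For Item 1, take $w=2^k$ and let every relation contain all pairs. Then $|\mathcal T|=2^{k^2}$, while the signal of Proposition 4.2 has length at most $2^{Ck}$ for a constant $C$. Choose $k=\lfloor(\log_2n)/C\rfloor$.

For Item 2, apply Proposition 4.2 with $\Gamma:=2\cdot4^{\lceil q\rceil(n+1)}$. Then $\gamma(2)/\gamma(\Gamma)\ge4^{n+1}$. A solvable system gives $\hat\gamma\ge2^{-n}\gamma(2)$, and an unsolvable one gives $\hat\gamma\le2^{-n}\gamma(2)/4$. The algorithm therefore decides solvability from an input of length $N=(2^kw)^{O(1)}$.

Taking each $R_{ij}$ to be the edge relation of a graph on $w$ vertices encodes $k$-Clique, which is $\mathrm W[1]$-complete [10]. A polynomial time algorithm would solve it in time $(2^kw)^{O(1)}$.

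Finally, consider a 3-CNF formula with $k^2$ clauses, repeating clauses if necessary, and split it into $k$ groups of $k$ clauses. Let $c_i$ select one literal from each clause of group $i$, so that $w=3^k$. Let $R_{ij}$ require that the $2k$ selected literals contain no complementary pair. This system is solvable exactly when the formula is satisfiable, and $N=2^{O(k)}$. Time $N^{o(\log N)}$ is then $2^{o(k^2)}$. Under ETH, 3-SAT with $m$ clauses cannot be solved in time $2^{o(m)}$ [11]. ∎

## 5. Matching upper bounds when $p=2$

This section shows that Theorem 4.3 is sharp for the capped $\ell_2$ approximation. We follow Gusfield's halving argument [9], as presented in [8]. Our costs have degrees that grow with $n$, so we count all pairwise crossings.

For $p=2$, let $B_{S^c}$ consist of the rows of $B$ outside $S$. Then
$$E_S(\epsilon,y)=\lambda|S|+\|y\|_2^2-\epsilon\,y^\top\big(\epsilon I+B_{S^c}^\top B_{S^c}\big)^{-1}y\qquad(\epsilon>0).\tag{5.1}$$
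This is a ratio of polynomials in $\epsilon$ of degree at most $n$, with a positive denominator. Two such functions either coincide or agree at no more than $2n$ points. The same holds for every *subsignal*, that is, every restriction of $y$ to consecutive samples.

**Lemma 5.1.** *Let $p=2$. There is a set $Z\subset(0,\infty)$ of $n^{O(\log n)}$ points such that the family of minimizers of $S\mapsto E_S(\epsilon,y)$ is constant on each component of $(0,\infty)\setminus Z$.*

*Proof.* We construct sets $Z_i$ that have this property simultaneously for all subsignals with fewer than $2^i$ samples. We may take $Z_1=\emptyset$.

A subsignal with fewer than $2^{i+1}$ samples has a middle sample with fewer than $2^i$ samples on each side. An optimal partition consists of the segment containing this sample, together with optimal partitions of the parts to its left and right. There are at most $n^2$ choices of the middle segment. On a component of $(0,\infty)\setminus Z_i$, the best cost for each choice is one fixed function of the form (5.1).

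Form $Z_{i+1}$ by adding to $Z_i$, in every component and for every such subsignal, all points where two distinct functions of this kind agree. Between consecutive points of $Z_{i+1}$, the set of optimal middle segments is constant. So are the optimal partitions on both sides. There are at most $n^2$ subsignals and at most $n^4$ pairs for each, so
$$|Z_{i+1}|+1\le(2n^7+1)(|Z_i|+1).$$
Take $Z:=Z_i$ with $i=\lfloor\log_2n\rfloor+1$. ∎

**Theorem 5.2.** *Let $p=2$ and consider the model (1.4). The set $\mathcal I$ has $n^{O(\log n)}$ components. For rational data, $\mathcal I$ and the algebraic number $\gamma^*$ can be computed exactly in time $n^{O(\log n)}N^{O(1)}$.*

*Proof.* The first assertion follows from Lemmas 2.1 and 5.1.

For the second, carry out the construction of Lemma 5.1, storing one optimal partition for each subsignal and each component. By (5.1), every point encountered is a root of an integer polynomial of degree at most $2n$ whose coefficients have $N^{O(1)}$ bits. Such roots can be isolated and compared in polynomial time, and the sign of such a polynomial at one of them can be found in polynomial time [2].

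It remains to test membership in $\mathcal I$ at each point of $Z$ and at one rational point of each complementary interval. At such a point $\epsilon$, use dynamic programming over the last segment to minimize the pair $(E_S(\epsilon,y),-E_S(0,y))$ lexicographically. This finds, among the optimal supports at $\epsilon$, one with the largest Potts value. The corresponding $\gamma$ belongs to $\mathcal I$ exactly when this value equals $\min_SE_S(0,y)$. Each test takes polynomial time. ∎

## 6. Conclusions and extensions

For least squares and any $p>1$, the capped $\ell_p$ approximation can abandon the correct support superpolynomially often before it keeps it, even when every penalty problem is solved globally. For the weak string, the worst-case number of returns is $n^{\Theta(\log n)}$. Under ETH, the time $N^{O(\log N)}$ for computing its identification threshold cannot be improved to $N^{o(\log N)}$. Sufficient values of $\gamma$ follow from Item 3 of Lemma 2.1. For rational $p>1$, however, no bound computable in polynomial time is always within a factor $2^n$ of $\gamma^*$, unless $\mathrm{FPT}=\mathrm W[1]$.

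The lower bounds extend at once to every class of problems containing (1.4). In particular they apply to the level bounded functions composed with linear maps for which [13] proves asymptotic approximation.

Three limitations remain. The matching upper bounds are proved only for $p=2$. The construction does not cover $p\le1$. Finally, our signals are very small perturbations of a degenerate one, so the results make no claim about typical noisy data.

## 7. Appendix

Let $k,w\ge2$, $L:=2^k-1$ and $\theta:=16^{-k-1}w^{-2}$. For $i\in\mathbb N_k$, let $\mathcal L_i$ be the set of odd multiples of $2^{i-1}$ in $\mathbb N_L$. These sets partition $\mathbb N_L$, and $|\mathcal L_i|=2^{k-i}$. For $l\in\mathcal L_i$ put $\omega_l:=2^{i-k}\theta^i$, so that $\sum_{l\in\mathcal L_i}\omega_l=\theta^i$.

**Lemma 7.1.** *One can compute, in time polynomial in $L$ and $w$, rational numbers $C_l$ and $d_l>0$ with the following property. For all $z\in(\mathbb N_{w-1}^0)^L$, with $s_l:=z_1+\dots+z_l$ and $s_0:=0$,*
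$$\sum_lC_l(s_l^2-s_{l-1}^2)+\sum_ld_lz_l^2\ \ge\ \Big(\sum_l\omega_lz_l\Big)^2.$$
*Equality holds if and only if $z$ is constant on each $\mathcal L_i$.*

*Proof.* We first choose the numbers $C_l$ so that
$$\sum_{l'\in\mathcal L_i}C_{\max(l,l')}=\omega_l\theta^i\qquad\text{for }l\in\mathcal L_j,\ j>i.\tag{7.1}$$
We treat $i=k,k-1,\dots,1$ in turn. The indices $l$ in (7.1) are $2^ia$ with $1\le a<2^{k-i}$, and exactly $a$ elements of $\mathcal L_i$ precede $2^ia$. Put
$$b_a:=\omega_{2^ia}\theta^i-aC_{2^ia}\quad(1\le a<2^{k-i}),\qquad b_{2^{k-i}}:=0.$$
Define $C_{2^{i-1}}:=0$ and $C_{2^ia+2^{i-1}}:=b_a-b_{a+1}$. Then (7.1) holds by telescoping. Induction also gives
$$|C_l|\le4\theta^{2i+1}\qquad(l\in\mathcal L_i),$$
because $|b_a|\le\theta^{2i+1}+4L\theta^{2i+3}\le2\theta^{2i+1}$.

For $l\in\mathcal L_i$, set $d_l:=\omega_l\theta^i-\sum_{l'\in\mathcal L_i}C_{\max(l,l')}$. Then $|d_l-2^{i-k}\theta^{2i}|\le4L\theta^{2i+1}$, and in particular $d_l>0$.

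The difference of the two sides of the asserted inequality is $z^\top Xz$, where
$$X_{ll'}:=C_{\max(l,l')}+d_l\mathbf 1[l=l']-\omega_l\omega_{l'}.$$
By construction, $\sum_{l'\in\mathcal L_i}X_{ll'}=0$ whenever $l\in\mathcal L_j$ and $j\ge i$. Hence, if $z$ is constant on $\mathcal L_i$, the blocks $\mathcal L_j\times\mathcal L_i$ and $\mathcal L_i\times\mathcal L_j$ contribute zero for all $j\ge i$. This proves equality when $z$ is constant on every $\mathcal L_i$.

Otherwise, let $i$ be the smallest index such that $z$ is not constant on $\mathcal L_i$. Only indices in $\bigcup_{j\ge i}\mathcal L_j$ contribute to $z^\top Xz$. The leading part is
$$\theta^{2i}\Big[2^{i-k}\sum_{l\in\mathcal L_i}z_l^2-\Big(2^{i-k}\sum_{l\in\mathcal L_i}z_l\Big)^2\Big]=4^{i-k}\theta^{2i}\sum_{\substack{l<l'\\ l,l'\in\mathcal L_i}}(z_l-z_{l'})^2\ge4^{-k}\theta^{2i}.$$
By the bounds on $C_l$ and $d_l$, the remaining coefficients have total absolute value at most $10L^2\theta^{2i+1}$. Their contribution is at most $10L^2w^2\theta^{2i+1}<4^{-k}\theta^{2i}$ in absolute value. Hence $z^\top Xz>0$. ∎
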